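# Spectral Bias of Non-Gaussian Initialization in High-Dimensional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the order in which a shallow network with biases learns spherical harmonics on $S^{d-1}$ when its weights are drawn i.i.d. from a subgaussian law. With Gaussian weights, every harmonic of degree $k$ costs about $d^k$ training time and samples in the kernel regime. The central limit theorem suggests that the weight law should be irrelevant for large $d$. We show that it changes the exponent. If $q\ge3$ is the order of the first nonzero higher cumulant of the weights, then the easiest harmonics of degree $k$ cost $d^{\,k-\lfloor k/q\rfloor}$, up to logarithms. For example, with uniform weights the network learns a quartic harmonic from $\tilde O(d^3)$ samples, and it learns a harmonic of degree eight before the monomial $x_1\cdots x_7$. We construct the accelerated harmonics, count them to leading order on every polynomial time scale, and find the exact learning rate of the first one. The proofs compare the Neural Tangent Kernel (NTK) with an operator built from the Gram–Charlier expansion of the weight law.

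## 1 Introduction

A network trained by gradient descent fits some parts of its target much earlier than others. In experiments the slowly varying parts usually come first (Rahaman et al., 2019). For wide networks the NTK of Jacot et al. (2018) explains this ordering: each eigenfunction of the kernel's integral operator is fit on a time scale equal to its inverse eigenvalue. For data on the sphere and Gaussian weights, these eigenfunctions are the spherical harmonics. In high dimension the result is a staircase, in which degree $k$ is learned at time $d^k$.

Bowman & Montúfar (2022a) proved that the test residual of a finite network follows these kernel dynamics. Their network has biases, and their theorem permits any i.i.d. subgaussian initialization. Their identification of the eigenfunctions with spherical harmonics, however, needs rotation-invariant weights. By Maxwell's theorem, the only i.i.d. law with this property is the Gaussian. This raises a question about all the other initializations that their theorem covers, including the widely used uniform law (Glorot & Bengio, 2010).

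*If the weights are not Gaussian, does the network still learn in order of frequency?*

One might expect so, because a typical preactivation is a sum of $d$ small independent terms. But the eigenvalues that govern degree $k$ have size $d^{-k}$, and corrections to the central limit theorem can be much larger. We show that the answer is no for every non-Gaussian law, and we determine the staircase that replaces the Gaussian one.

### 1.1 Related Work

The spectrum of rotation-invariant NTKs was connected to spectral bias by Basri et al. (2019) and Cao et al. (2021). Bowman & Montúfar (2022b) extended the guarantee for the test residual to deep networks with Gaussian weights. In high dimension, Ghorbani et al. (2021) showed that rotation-invariant kernel regression with at most $d^{\ell+1-\delta}$ samples does no better than the best polynomial of degree $\ell$. The closest result to ours is Theorem 1 of Ghosh et al. (2022). For dot-product kernels, it shows that gradient flow at times between $d^{\ell+\delta}$ and $d^{\ell+1-\delta}$ has learned exactly the degrees up to $\ell$. We find that with non-Gaussian weights the flow has by then reached degree $\lfloor q\ell/(q-1)\rfloor$.

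Existing results for other light-tailed laws mostly establish universality. Tsuchida et al. (2018) proved that the kernel of an i.i.d. layer approaches the Gaussian one at delocalized inputs. Bulk spectra of related random matrices are also universal (Benigni & Péché, 2021; Dubova et al., 2023). This is consistent with our results, since the accelerated harmonics form a vanishing fraction of each degree.

Some failures of universality are known. Benigni & Péché (2022) found that fourth moments affect the outliers of the conjugate kernel matrix when dimension, width and sample size are proportional. Guionnet & Piccolo (2025) showed that heavy tails change its bulk. Abbe et al. (2025) separated Rademacher initialization from its Gaussian perturbations for parities of nearly full degree. To our knowledge, it has not been shown before that a fixed light-tailed weight law changes the exponents of the staircase.

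### 1.2 Our Contributions

- In Theorem 3.3 we compare the NTK operator, on every polynomial scale, with an explicit operator that depends only on the cumulants of the weights.
- In Theorem 3.4 and Corollary 3.5 we find the new staircase for every i.i.d. subgaussian weight law, with matching upper and lower bounds.
- In Corollary 3.6 we show that, among laws with infinite support, the Gaussian is the slowest up to constants. Theorem 3.7 gives the exact rate of the first accelerated harmonic.
- In Theorem 3.8 and Corollary 3.9 we show that the same exponents govern the time and sample complexity of networks of polynomial width.

## 2 Gradient Dynamics and Cumulants

### 2.1 Notations

Let $\rho$ be the uniform probability measure on $S^{d-1}$. We write $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\rho)$, and $|\cdot|$ for the Euclidean norm. Let $\mathcal Y_k$ be the space of harmonic homogeneous polynomials of degree $k$. The component of $g\in L^2(\rho)$ in $\mathcal Y_k$ is $g_k$.

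The Fischer inner product of polynomials is $\langle P,P'\rangle_F=[P(\partial)P'](0)$. Monomials are orthogonal with $\|x^\alpha\|_F^2=\alpha!$, and multiplication by $P$ is adjoint to $P(\partial)$. A homogeneous polynomial of degree $k$ splits orthogonally as $P=\Pi P+|x|^2P'$, with $\Pi P\in\mathcal Y_k$. For $g\in\mathcal Y_k$ we set
$$\tilde g=\frac{g}{\sqrt{d(d+2)\cdots(d+2k-2)}},\qquad\text{so that}\qquad\|\tilde g\|_F=\|g\|_2$$
(Axler et al., 2001, Chapter 5). The power sums are $p_s(x)=\sum_ix_i^s$.

All statements are for sufficiently large $d$, and limits are taken as $d\to\infty$. Constants $c,C>0$ may depend on the activation, the initialization laws and fixed integers such as $k,j,L$, but not on $d$.

### 2.2 The Network and Its NTK Integral Operator

We use the model of Bowman & Montúfar (2022a),
$$f(x;\theta)=\frac1{\sqrt m}\sum_{l=1}^ma_l\,\sigma(w_l\cdot x+b_l)+b_0 .$$
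The entries of the $w_l$ have law $\mathcal W$, the hidden biases have law $\mathcal B$, and the $a_l$ have law $\mathcal A$. All are independent. The three laws are subgaussian with mean zero and variance one, and they do not depend on $d$. We apply the doubling trick: each unit is duplicated with the opposite output weight, $m$ becomes $2m$ in the normalization, and $b_0$ starts at zero. Thus $f_0=0$.

The data are $x_1,\dots,x_n\sim\rho$, drawn independently, with labels $y_i=f^*(x_i)$. All parameters follow the gradient flow of $\frac1{2n}\sum_i(f(x_i;\theta)-y_i)^2$. The residual is $r_t=f_t-f^*$.

Let $w\sim\mathcal W^{\otimes d}$ and $b\sim\mathcal B$, and put $z=w\cdot x+b$ and $z'=w\cdot x'+b$. The NTK is
$$K^\infty(x,x')=\mathbb E[\sigma(z)\sigma(z')]+(1+x\cdot x')\,\mathbb E[\sigma'(z)\sigma'(z')]+1 .$$
We write $T$ for its integral operator on $L^2(\rho)$. With infinite width and data, the residual is $\exp(-Tt)r_0$.

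### 2.3 Gram–Charlier Polynomials

Let $\kappa_s$ be the cumulants of $\mathcal W$, and define
$$q=\min\{s\ge3:\kappa_s\ne0\}.$$
A skewed law has $q=3$. The uniform law ($\kappa_4=-6/5$) and the Rademacher law ($\kappa_4=-2$) have $q=4$. Only the Gaussian has $q=\infty$, and in that case we use the conventions $\lfloor k/q\rfloor=0$, $q\cdot0=0$ and $p_q^0=1$.

The Gram–Charlier polynomials $\Gamma_s$, homogeneous of degree $s$, are defined by
$$\sum_{s\ge0}\Gamma_s(u)=e^{-|u|^2/2}\,\mathbb E e^{u\cdot w}=\exp\Big(\sum_{s\ge3}\frac{\kappa_s}{s!}p_s(u)\Big).\tag{1}$$
They control the size of a harmonic polynomial evaluated at the weights. The following lemma is proved in Appendix B.

**Lemma 2.1.** *Every $P\in\mathcal Y_k$ satisfies $\mathbb EP(w)=\Gamma_k(\partial)P=\langle\Gamma_k,P\rangle_F$ and*
$$\operatorname{Var}P(w)+\mathbb E|\nabla P(w)|^2\le C\sum_{s<k}\|\Gamma_s(\partial)P\|_F^2 .$$
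*If $\mathcal W$ has infinite support, then also $\operatorname{Var}P(w)\ge c\sum_{s<k}\|\Gamma_s(\partial)P\|_F^2$.*

This matters because of the Funk–Hecke formula: the correlation of a harmonic $P$ with the unit $\sigma(w\cdot x+b)$ is $P(w)$ times a function of $|w|$ and $b$. Consider
$$P=\Pi p_4=\sum_ix_i^4-\frac{3|x|^4}{d+2},\qquad\text{for which}\qquad\mathbb EP(w)=\kappa_4\frac{d(d-1)}{d+2}.$$
For Gaussian weights $P(w)$ has size $\sqrt d$. For uniform weights it has size $d$, so the squared correlation is larger by a factor of order $d$.

This alone does not produce a larger eigenvalue, since harmonics of other degrees could cancel the correlation. The biases rule out such cancellation, because different degrees depend on $b$ through linearly independent functions.

**Observation 2.2.** *Within each degree, the network favors the harmonics that best distinguish its weight law from a Gaussian.*

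## 3 Main Results

We make two assumptions throughout.

**Assumption 3.1.** *The activation $\sigma$ is $C^2$ with $\sigma'$ and $\sigma''$ bounded, and it solves no nontrivial homogeneous linear differential equation with constant coefficients.*

**Assumption 3.2.** *The support of $\mathcal B$ has an accumulation point in $\mathbb R$.*

Solutions of such differential equations are entire, so softplus, sigmoid and tanh all satisfy Assumption 3.1. Assumption 3.2 holds for any bias law with a density. The weight law $\mathcal W$ may be discrete. The proofs for Section 3.1 use no regularity of $\sigma$ beyond Lipschitz continuity, so those results also hold for ReLU.

### 3.1 Infinite Width and Data

Our first theorem, proved in Appendix C, describes $T$ down to any polynomial scale $d^{-L}$.

**Theorem 3.3.** *Fix an integer $L\ge1$, and let*
$$D_L(g)=\sum_{k\le2L}d^{-k}\sum_{s\le k}\|\Gamma_s(\partial)\tilde g_k\|_F^2+d^{-L}\|g\|_2^2 .$$
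*Then for all $g\in L^2(\rho)$,*
$$c\sum_{k\le2L}d^{-k}\,\mathbb E\tilde g_k(w)^2\;\le\;\langle g,Tg\rangle_2+d^{-L}\|g\|_2^2\;\le\;C\,D_L(g).$$
*If $\mathcal W$ has infinite support, the middle expression is also at least $cD_L(g)$.*

The terms with $s=0$ are $d^{-k}\|g_k\|_2^2$, and they give the Gaussian staircase. The other terms come from the cumulants. They single out the following subspaces of $\mathcal Y_k$, where $j\ge0$ and $\nu=k-qj$:
$$V_{k,j}=\{\Pi(p_q^jh):h\text{ multilinear and homogeneous of degree }\nu\}\qquad(\nu\ge0),$$
$$U_{k,j}=\{f\in\mathcal Y_k:\Gamma_s(\partial)f=0\text{ for all }s\ge qj\}.$$

**Theorem 3.4.** *Fix $k,j\ge0$ and let $\nu=k-qj$.*

*(a) If $\nu\ge0$, then $\dim V_{k,j}=\binom d\nu$. For all $f\in V_{k,j}$ and $t>0$,*
$$\|\exp(-Tt)f\|_2\le C\Big(\sqrt{d^{k-j}/t}+d^{-1/2}\Big)\|f\|_2 .$$

*(b) The codimension of $U_{k,j}$ in $\mathcal Y_k$ is at most $\binom{d+\nu}\nu$ if $\nu\ge0$, and is zero if $\nu<0$. For all $f\in U_{k,j}$ and $t>0$,*
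$$\|f-\exp(-Tt)f\|_2^2\le t\langle f,Tf\rangle_2\le\frac{Ct}{d^{k-j+1}}\|f\|_2^2 .$$

The proof is in Appendix D. Each factor $p_q$ adds $q$ to the degree but only $q-1$ to the exponent of the learning time. Applying (a) with $j=\lfloor k/q\rfloor$ and (b) with $j=\lfloor k/q\rfloor+1$ shows that the first harmonics of degree $k$ are learned on the time scale
$$d^{\,k-\lfloor k/q\rfloor}.$$
The exponent is $\lceil3k/4\rceil$ for uniform and Rademacher weights. It is $\lceil2k/3\rceil$ for skewed weights, and no weight law does better.

On the other hand, $x_1\cdots x_k$ lies in $U_{k,1}$, because every monomial of $\Gamma_s$ with $s>0$ is divisible by a cube. This target therefore needs time $d^k$ under every law. Consequently, for every non-Gaussian law, the harmonic $\Pi(p_q^2)$ of degree $2q$ is learned sooner than $x_1\cdots x_{2q-1}$ by a factor of order $d$.

To describe the whole staircase, let $N_k(t)$ be the largest dimension of a subspace of $\mathcal Y_k$ on which $\|\exp(-Tt)f\|_2\le\frac12\|f\|_2$.

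**Corollary 3.5.** *Fix $k,\ell\ge0$, and suppose $t/d^\ell\to\infty$ and $t/d^{\ell+1}\to0$. Let $\nu=k-q\max\{k-\ell,0\}$. If $\nu<0$, then $N_k(t)=0$. Otherwise*
$$\binom d\nu\le N_k(t)\le\binom{d+\nu}\nu,\qquad\text{so that}\qquad N_k(t)=(1+o(1))\frac{d^\nu}{\nu!}.$$

For example, at time $t=d^{6.5}$ the leading-order counts are as follows.

| Weight law | $N_6$ | $N_7$ | $N_8$ | $N_9$ | $N_{10}$ |
|---|---|---|---|---|---|
| Gaussian | $d^6/720$ | $0$ | $0$ | $0$ | $0$ |
| Uniform or Rademacher | $d^6/720$ | $d^3/6$ | $1$ | $0$ | $0$ |
| Skewed | $d^6/720$ | $d^4/24$ | $d^2/2$ | $1$ | $0$ |

For laws with infinite support, the acceleration costs other targets at most a constant factor in time.

**Corollary 3.6.** *Suppose $\mathcal W$ has infinite support, and let $T_{\mathrm G}$ be the operator obtained with Gaussian weights. For fixed $L$, all unit-norm $f$ and all $t,t'>0$,*
$$\|\exp(-Tt')f\|_2\le\|\exp(-T_{\mathrm G}t)f\|_2+C\sqrt{t/t'}+C\sqrt{t/d^L}.$$

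The support condition cannot be dropped. For Rademacher weights, the harmonic $(x_1^2-x_2^2)(x_3^2-x_4^2)$ vanishes together with its gradient at every possible $w$. By (4) and (6) below, it lies in the null space of $T$.

The first accelerated harmonic behaves asymptotically as an eigenfunction, and its eigenvalue can be computed. Let $\bar\sigma(b)=\mathbb E\sigma(Z+b)$ with $Z\sim N(0,1)$, and define
$$\Phi_k=\big(\bar\sigma^{(k)},\ \bar\sigma^{(k+1)},\ \mathbf 1_{k=0}\big)\in L^2(\mathcal B;\mathbb R^3).$$

**Theorem 3.7.** *Suppose $q<\infty$. Let $f=\Pi p_q/\|\Pi p_q\|_2$ and*
$$\Lambda=\frac{\kappa_q^2}{q!}\Big(\|\Phi_q\|^2-\frac{\langle\Phi_q,\Phi_0\rangle^2}{\|\Phi_0\|^2}\Big).$$
*Then $\Lambda>0$, and*
$$\sup_{t\ge0}\big\|\exp(-Tt)f-\exp(-\Lambda t/d^{q-1})f\big\|_2\to0 .$$

The proof is in Appendix E.

### 3.2 Finite Width and Data

The next theorem, proved in Appendix F, transfers these results to trained networks. The target and the quantities $t,n,m$ may all depend on $d$.

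**Theorem 3.8.** *Fix an integer $L\ge1$. Let $f^*$ be continuous with $\|f^*\|_2=1$, and suppose $1\le t\le d^L$ and $m\ge d^{6L+2}$.*

*(a) If $n\ge t\log d$, then $\|r_t-\exp(-Tt)r_0\|_2\to0$ in probability.*

*(b) If $\min\{t,n\}\langle f^*,Tf^*\rangle_2\to0$, then $\langle f_t,f^*\rangle_2\to0$ in probability. In particular, $\|r_t\|_2\ge1-o_{\mathbb P}(1)$.*

We have not optimized the width. There is no upper bound on $n$, so the theorem covers both underparameterized and overparameterized networks. Together with Theorem 3.4, applied with $j=\lfloor k/q\rfloor$ and $j=\lfloor k/q\rfloor+1$, it gives the following.

**Corollary 3.9.** *Fix $k\ge1$ and $L>k$, and let $\tau=k-\lfloor k/q\rfloor$ and $m\ge d^{6L+2}$.*

*(a) If $f^*\in V_{k,\lfloor k/q\rfloor}$ has unit norm, $t=d^\tau\log d$ and $n\ge d^\tau\log^2d$, then $\|r_t\|_2\to0$ in probability.*

*(b) If $f^*\in\mathcal Y_k$ has unit norm, $1\le t\le d^L$ and $\min\{t,n\}=o(d^\tau)$, then $\|r_t\|_2\ge1-o_{\mathbb P}(1)$.*

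For a concrete case, take the target $\sum_ix_i^4-3/(d+2)$, scaled to unit norm. A wide tanh network with uniform weights learns it from $d^3\log^2d$ samples. The same network with Gaussian weights of equal variance does no better than the zero predictor when given $o(d^4)$ samples.

## 4 Conclusion and Future Directions

In the setting studied here, learning in order of frequency characterizes the Gaussian among i.i.d. initializations. Every other law accelerates a thin family of harmonics tied to the coordinate axes, and its first nonzero higher cumulant determines the exponents. Our analysis is limited to one hidden layer, fixed degrees and the kernel regime. It would be interesting to know whether depth, which multiplies first-layer features together, enlarges the accelerated family. The case of biases initialized at zero also remains open, since different degrees can then cancel.

# Appendix

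## A Additional Notations

For a polynomial $P$, let $\|P\|_{\mathcal W}^2=\mathbb EP(w)^2$. Norms and inner products of functions of $(w,b)$ are those of $L^2$ and carry no subscript. Terms written $o(1)$ are uniform over the functions involved. The letter $\eta$ denotes any quantity that decays faster than every power of $d$.

Let $\hat w=w/|w|$, with an arbitrary fixed unit vector chosen if $w=0$. Let $\Omega^2=1+b^2+|w|^2/d$. Each moment of $\Omega$ is bounded uniformly in $d$. By Bernstein's inequality, the event
$$\mathcal G=\big\{\,\big||w|^2/d-1\big|\le d^{-1/4}\big\}$$
has $\mathbb P(\mathcal G^c)\le2e^{-c\sqrt d}$.

## B Polynomials of the Weights

### B.1 Proof of Lemma 2.1

We expand in Appell polynomials. Controlling a polynomial of independent variables by its expected derivatives is a known technique; see Adamczak & Wolff (2015).

*Proof.* For a polynomial $P$ of degree at most $k$, let $P^\circ(u)=\mathbb EP(u+w)$. Let $J_i$ be the monic univariate polynomial with $\mathbb EJ_i(u+w_1)=u^i$. Then $J_0=1$, and $\mathbb EJ_i(w_1)=0$ for $i\ge1$. Expand
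$$P(x)=\sum_{|\alpha|\le k}c_\alpha\prod_iJ_{\alpha_i}(x_i),\qquad\text{so that}\qquad P^\circ(u)=\sum_\alpha c_\alpha u^\alpha .$$

Evaluated at $w$, terms whose multi-indices have different supports are orthogonal. Consider the terms with a common support $I$, where $|I|\le k$. Their Gram matrix is a principal submatrix of the $|I|$-th Kronecker power of the Gram matrix of $J_1(w_1),\dots,J_k(w_1)$. This last matrix does not depend on $d$, and it is positive definite when $\mathcal W$ has infinite support. Since $1\le\alpha!\le k!$, we obtain
$$\operatorname{Var}P(w)\le C\|P^\circ-P^\circ(0)\|_F^2,$$
together with the reverse inequality, up to a constant, when the support is infinite.

In particular, $\|P\|_{\mathcal W}\le C\|P^\circ\|_F$. Applying this to each $\partial_iP$ gives
$$\mathbb E|\nabla P(w)|^2\le C\sum_i\|\partial_iP^\circ\|_F^2\le Ck\|P^\circ-P^\circ(0)\|_F^2 .$$

By Taylor's formula and (1), $P^\circ=\sum_s\Gamma_s(\partial)e^{\Delta/2}P$. For $P\in\mathcal Y_k$ this equals $\sum_{s\le k}\Gamma_s(\partial)P$. The summands have distinct degrees, so they are Fischer-orthogonal, and the one with $s=k$ is the constant $P^\circ(0)=\mathbb EP(w)$. ∎

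### B.2 Products of Power Sums

For homogeneous $P,P'$ of degrees $s,s'$, Bombieri's inequalities (Beauzamy et al., 1990) read
$$\|P\|_F\|P'\|_F\le\|PP'\|_F\le\tbinom{s+s'}{s}^{1/2}\|P\|_F\|P'\|_F .\tag{2}$$
Taking adjoints gives $\|P(\partial)P'\|_F\le C\|P\|_F\|P'\|_F$. Note also that $\|p_s\|_F^2=s!\,d$ for $s\ge1$.

**Lemma B.1.** *We have $\|\Gamma_s\|_F\le Cd^{\lfloor s/q\rfloor/2}$. If $q<\infty$, then with $\gamma_j=(\kappa_q/q!)^j/j!\ne0$,*
$$\|\Gamma_{qj}-\gamma_jp_q^j\|_F\le Cd^{(j-1)/2}.$$

*Proof.* By (1), $\Gamma_s$ is a linear combination of products $p_{s_1}\cdots p_{s_i}$ with all $s_l\ge q$ and $\sum_ls_l=s$. The coefficients do not depend on $d$. Each product has $i\le\lfloor s/q\rfloor$ factors and, by (2), norm at most $Cd^{i/2}$. When $s=qj$, the only product with $j$ factors is $p_q^j$, and its coefficient is $\gamma_j$. ∎

**Lemma B.2.** *Let $q<\infty$, $h\in\mathcal Y_\nu$ and $P=p_q^jh$. Then*
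$$\|P-\Pi P\|_F\le Cd^{(j-1)/2}\|h\|_F\qquad\text{and}\qquad\|\Pi P\|_F\ge cd^{j/2}\|h\|_F .$$

*Proof.* The case $j=0$ is trivial. Otherwise write $P-\Pi P=|x|^2v$. Then
$$\big\||x|^2v\big\|_F^2=\langle v,\Delta(|x|^2v)\rangle_F=(2d+4\deg v)\|v\|_F^2+\|\Delta v\|_F^2\ge2d\|v\|_F^2 .$$
The same quantity equals $\langle v,\Delta P\rangle_F$. Hence $\|P-\Pi P\|_F\le\|\Delta P\|_F/\sqrt{2d}$. Since $h$ is harmonic,
$$\Delta P=jq(q-1)p_{q-2}p_q^{j-1}h+j(j-1)q^2p_{2q-2}p_q^{j-2}h+2jq\,p_q^{j-1}\sum_ix_i^{q-1}\partial_ih .$$
We have $q-2\ge1$ and $\sum_i\|\partial_ih\|_F\le\sqrt{d\nu}\,\|h\|_F$. So (2) gives $\|\Delta P\|_F\le Cd^{j/2}\|h\|_F$, which proves the first bound. The second follows because $\|P\|_F\ge d^{j/2}\|h\|_F$ by (2). ∎

## C The NTK on Spherical Harmonics

The proof of Theorem 3.3 has three steps:

- Factor $T$ through a feature map and expand the map in harmonics.
- Compute the feature map asymptotically on each fixed degree.
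- Show that all high degrees together have small operator norm.

### C.1 The Feature Map

For $\varphi\in\{\sigma,\sigma'\}$, let $(A_\varphi g)(w,b)=\int g(x)\varphi(w\cdot x+b)\,d\rho(x)$. Define
$$A^0g=\Big(A_\sigma g,\ A_{\sigma'}g,\ \int g\,d\rho\Big),\qquad A^1g=\big(A_{\sigma'}(x_ig)\big)_{i\le d},\qquad A=(A^0,A^1).$$
Then $T=A^*A$. We have $\int\varphi(w\cdot x+b)^2d\rho\le C\Omega^2$ and $\sum_i\|x_ig\|_2^2=\|g\|_2^2$. Hence $|Ag|\le C\Omega\|g\|_2$ pointwise.

For $g\in\mathcal Y_k$, the identity $\tilde g(w)=\langle\tilde g,(w\cdot x)^k/k!\rangle_F$ gives $|\tilde g(w)|\le|w|^k\|g\|_2$. For such $g$ it follows that
$$\|\mathbf 1_{\mathcal G^c}Ag\|+\|\mathbf 1_{\mathcal G^c}\tilde g(w)\|\le\eta\|g\|_2 .\tag{3}$$

We use standard facts about harmonics from Atkinson & Han (2012, Chapter 2). Let $B_k=\dim\mathcal Y_k=(1+o(1))d^k/k!$, and let $Q_k$ be the Gegenbauer polynomial with $Q_k(1)=1$. The polynomials $\sqrt{B_k}Q_k(x_1)$ are orthonormal under $\rho$. Put
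$$a_k^\varphi(R,b)=\int\varphi(Rx_1+b)\sqrt{B_k}\,Q_k(x_1)\,d\rho(x).$$
By Parseval's identity, $\sum_ka_k^\varphi(|w|,b)^2\le C\Omega^2$. The Funk–Hecke formula gives
$$A_\varphi g=B_k^{-1/2}a_k^\varphi(|w|,b)\,g(\hat w)\qquad(g\in\mathcal Y_k),\tag{4}$$
$$B_k\int Q_k(\hat w\cdot x)Q_k(\hat w'\cdot x)\,d\rho(x)=Q_k(\hat w\cdot\hat w').\tag{5}$$

### C.2 Low Degrees

**Lemma C.1.** *The functions $\bar\sigma,\bar\sigma',\bar\sigma'',\dots$ are linearly independent in $L^2(\mathcal B)$.*

*Proof.* Suppose $P(\partial)\bar\sigma=0$ holds $\mathcal B$-almost everywhere for a univariate polynomial $P$. The function $\bar\sigma$ is entire, so by Assumption 3.2 the equation holds everywhere. Taking Fourier transforms of tempered distributions gives $e^{-\xi^2/2}P(i\xi)\hat\sigma=0$. The Gaussian factor never vanishes, so $P(\partial)\sigma=0$. Assumption 3.1 then forces $P=0$. ∎

**Lemma C.2.** *For fixed $k$ and all $g\in\mathcal Y_k$,*
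$$\big\|d^{k/2}A^0g-\Phi_k(b)\tilde g(w)\big\|\le o(1)\|\tilde g\|_{\mathcal W}+\eta\|g\|_2,$$
$$\|A^1g\|^2\le Cd^{-k}\big(d^{-1}\|\tilde g\|_{\mathcal W}^2+\mathbb E|\nabla\tilde g(w)|^2\big)+\eta\|g\|_2^2 .$$

*Proof.* By (3) we may restrict to $\mathcal G$. There, homogeneity gives
$$g(\hat w)=(1+o(1))\tilde g(w),\qquad\nabla g(\hat w)=(1+o(1))\sqrt d\,\nabla\tilde g(w).$$

The moments of $\sqrt d\,x_1$ converge to the Gaussian moments. Hence $\sqrt{B_k}Q_k(z/\sqrt d)$ converges coefficientwise to the normalized Hermite polynomial $\mathrm{He}_k(z)/\sqrt{k!}$. If $R/\sqrt d\to1$, the density of $Rx_1$ converges pointwise to the standard Gaussian density and is at most $Ce^{-z^2/4}$. Dominated convergence, first in $z$ and then in $b$, gives
$$\sqrt{k!}\,a_k^\varphi(R,b)\to\mathbb E_Z[\varphi(Z+b)\mathrm{He}_k(Z)]\quad\text{in }L^2(\mathcal B).$$
The limit is $\bar\sigma^{(k)}$ for $\varphi=\sigma$ and $\bar\sigma^{(k+1)}$ for $\varphi=\sigma'$. The convergence holds along every such sequence $R$, so it is uniform over the values of $|w|$ on $\mathcal G$. Now (4) proves the first bound for the first two coordinates. The third coordinates agree exactly.

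For the second bound, let $g_i^-=\partial_ig/(d+2k-2)$. Then $g_i^-\in\mathcal Y_{k-1}$ and $x_ig-|x|^2g_i^-\in\mathcal Y_{k+1}$. By (4),
$$A_{\sigma'}(x_ig)=\frac{a^{\sigma'}_{k+1}}{\sqrt{B_{k+1}}}\big(\hat w_ig(\hat w)-g_i^-(\hat w)\big)+\frac{a^{\sigma'}_{k-1}}{\sqrt{B_{k-1}}}\,g_i^-(\hat w),\tag{6}$$
where the terms involving $g_i^-$ are absent if $k=0$. The coefficients $a^{\sigma'}_{k\pm1}$ are bounded by $\|\sigma'\|_\infty$. Therefore
$$|A^1g|^2\le Cd^{-k-1}\big(g(\hat w)^2+|\nabla g(\hat w)|^2\big).$$
Taking the expectation over $\mathcal G$ finishes the proof. ∎

### C.3 High Degrees

The high degrees carry a trace that is not small in $d$, so we bound a Hilbert–Schmidt norm.

**Lemma C.3.** *Fix $N\ge1$, and let $w'$ be an independent copy of $w$. Then*
$$\mathbb E\sup_{k\ge N}|Q_k(\hat w\cdot\hat w')|^4\le Cd^{-2N}.\tag{7}$$
*Moreover, if $g_k=0$ for all $k\le N$, then $\|Ag\|^2\le Cd^{-N/2}\|g\|_2^2$.*

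*Proof.* Laplace's integral formula states that $Q_k(s)=\mathbb E(s+i\sqrt{1-s^2}\,\zeta)^k$, where $\zeta$ is one coordinate of a uniform point of $S^{d-2}$. The squared modulus of $s+i\sqrt{1-s^2}\,\zeta$ is at most $\min\{1,s^2+\zeta^2\}$. Hence
$$\sup_{k\ge N}|Q_k(s)|\le\mathbb E(s^2+\zeta^2)^{N/2}\le C\big(|s|^N+d^{-N/2}\big).$$
On $\mathcal G$ we have $|\hat w\cdot\hat w'|\le2|w\cdot\hat w'|/\sqrt d$. Given $w'$, the variable $w\cdot\hat w'$ is subgaussian with norm at most $C$. Off $\mathcal G$ we use $|\hat w\cdot\hat w'|\le1$. This proves (7).

Let $P_{\ge N}$ be the projection onto the degrees $N$ and above. By (5), the operator $A_\varphi P_{\ge N}A_\varphi^*$ has kernel
$$\sum_{k\ge N}a_k^\varphi(|w|,b)\,a_k^\varphi(|w'|,b')\,Q_k(\hat w\cdot\hat w').$$
In absolute value this is at most $C\Omega\Omega'\sup_{k\ge N}|Q_k(\hat w\cdot\hat w')|$, where $\Omega'$ is the copy of $\Omega$ for $(w',b')$. By (7) and Cauchy–Schwarz, the Hilbert–Schmidt norm is at most $Cd^{-N/2}$. Thus $\|A_\varphi P_{\ge N}\|_{op}^2\le Cd^{-N/2}$.

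The function $g$ and every $x_ig$ lie in the range of $P_{\ge N}$. The second claim follows because $\int g\,d\rho=0$ and $\sum_i\|x_ig\|_2^2=\|g\|_2^2$. ∎

### C.4 Proof of Theorem 3.3

*Proof.* Let $g'=\sum_{k\le2L}g_k$. By Lemma C.3,
$$\|Ag-Ag'\|\le Cd^{-L/2}\|g\|_2.\tag{8}$$
By Lemmas C.2 and 2.1,
$$\|Ag_k\|^2\le Cd^{-k}\sum_{s\le k}\|\Gamma_s(\partial)\tilde g_k\|_F^2+\eta\|g\|_2^2 .\tag{9}$$
The upper bound follows from the triangle inequality.

For the lower bound, put $X^2=\sum_{k\le2L}d^{-k}\|\tilde g_k\|_{\mathcal W}^2$. The Gram matrix of $\Phi_0,\dots,\Phi_{2L}$ does not depend on $d$, and it is positive definite by Lemma C.1. Integrating first over $b$ and then over $w$ gives
$$\Big\|\sum_{k\le2L}d^{-k/2}\Phi_k(b)\tilde g_k(w)\Big\|\ge cX .$$
By Lemma C.2, $\|Ag'\|\ge\|A^0g'\|\ge(c-o(1))X-\eta\|g\|_2$. Together with (8), this gives $X\le C(\|Ag\|+d^{-L/2}\|g\|_2)$, which is the lower bound. The final assertion follows from the last part of Lemma 2.1. ∎

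## D Proof of Theorem 3.4 and Its Corollaries

We use two consequences of the spectral theorem, valid for any bounded positive operator $T$:
$$\|T^{1/2}\exp(-Tt)\|_{op}\le t^{-1/2},\qquad\|g-\exp(-Tt)g\|_2^2\le t\langle g,Tg\rangle_2 .\tag{10}$$

*Proof of Theorem 3.4(a).* Multilinear polynomials are harmonic. The map $h\mapsto\Pi(p_q^jh)$ is therefore the identity when $j=0$, and it is injective by Lemma B.2 when $j\ge1$. This gives the dimension.

Fix a multilinear homogeneous $h$ of degree $\nu$ with $\|h\|_F=1$. Then $\|h\|_{\mathcal W}=1$ as well. Let $\psi(s)=\log\mathbb Ee^{sw_1}$, so that $\psi'(s)=s+O(s^2)$. By independence and multilinearity,
$$\mathbb E[h(w)e^{u\cdot w}]=e^{|u|^2/2}\Big(\sum_s\Gamma_s(u)\Big)\,h\big(\psi'(u_1),\dots,\psi'(u_d)\big).\tag{11}$$

Let $h_i$ be the degree-$i$ part of the Taylor series of the last factor. Then $h_i=0$ for $i<\nu$, and $h_\nu=h$. Each monomial of $h$ contributes to $h_i$ boundedly many monomials in exactly the same variables, with coefficients bounded by a constant times its own. Contributions of different monomials are thus orthogonal, and $\|h_i\|_F\le C$.

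Apply $P(\partial)$ to (11) at $u=0$, where $P\in\mathcal Y_k$. Multiples of $|u|^2$ are Fischer-orthogonal to $P$, so
$$\mathbb E[h(w)P(w)]=\Big\langle\sum_{s\le qj}\Gamma_sh_{k-s},\,P\Big\rangle_F .$$
By Lemma B.1 and (2), the sum differs from $\gamma_jp_q^jh$ by at most $Cd^{(j-1)/2}$ in Fischer norm. For $j=0$ the sum is exactly $h$. By Cauchy–Schwarz,
$$|\langle p_q^jh,P\rangle_F|\le C\|P\|_{\mathcal W}+Cd^{(j-1)/2}\|P\|_F .\tag{12}$$

Let $f$ be $\Pi(p_q^jh)$ scaled so that $\|f\|_2=1$. For any $g\in L^2(\rho)$,
$$\langle f,g\rangle_2=\frac{\langle p_q^jh,\tilde g_k\rangle_F}{\|\Pi(p_q^jh)\|_F}.$$
Use (12) and Lemma B.2, and then the lower bound of Theorem 3.3 with $L=k+1$:
$$|\langle f,g\rangle_2|\le Cd^{-j/2}\|\tilde g_k\|_{\mathcal W}+Cd^{-1/2}\|g\|_2\le Cd^{(k-j)/2}\|T^{1/2}g\|_2+Cd^{-1/2}\|g\|_2 .$$
Take $g=\exp(-Tt)v$ with $\|v\|_2=1$, apply (10), and maximize over $v$. ∎

*Proof of Theorem 3.4(b).* The space $U_{k,j}$ is the null space of the map $f\mapsto\sum_{s\ge qj}\Gamma_s(\partial)f$. This map takes values in the polynomials of degree at most $\nu$, which gives the bound on the codimension.

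If $j=0$, then $U_{k,j}=\{0\}$. If $j\ge1$ and $f\in U_{k,j}$, only terms with $s<qj$ contribute to $D_L(f)$. By Lemma B.1, these satisfy $\|\Gamma_s(\partial)\tilde f\|_F^2\le Cd^{j-1}\|f\|_2^2$. Theorem 3.3 with $L=k+1$ gives $\langle f,Tf\rangle_2\le Cd^{j-1-k}\|f\|_2^2$. Now apply (10). ∎

*Proof of Corollary 3.5.* Let $j=\max\{k-\ell,0\}$. Since $k-j\le\ell$, part (a) gives the lower bound when $\nu\ge0$. If $j=0$, the upper bound follows from $\dim\mathcal Y_k\le\binom{d+k}k$.

If $j\ge1$, then $k-j=\ell$, and part (b) gives $\|\exp(-Tt)f\|_2\ge(1-o(1))\|f\|_2$ on $U_{k,j}$. Any subspace counted by $N_k(t)$ therefore meets $U_{k,j}$ trivially. Its dimension is at most the codimension of $U_{k,j}$. ∎

*Proof of Corollary 3.6.* For Gaussian weights, $D_L$ has only the terms with $s=0$. Theorem 3.3, applied to both laws, gives $T_{\mathrm G}\preceq C(T+d^{-L}I)$. Let $f'=f-\exp(-T_{\mathrm G}t)f$. By (10), every $g$ satisfies
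$$|\langle f',g\rangle_2|\le\sqrt t\,\|T_{\mathrm G}^{1/2}g\|_2\le C\sqrt t\,\big(\|T^{1/2}g\|_2+d^{-L/2}\|g\|_2\big).$$
Taking $g=\exp(-Tt')v$ for unit vectors $v$ yields $\|\exp(-Tt')f'\|_2\le C\sqrt{t/t'}+C\sqrt{t/d^L}$. The claim follows because $\exp(-Tt')$ is a contraction. ∎

## E Proof of Theorem 3.7

We add a small constant to $f$ and show that the result is an approximate eigenfunction in a weak norm.

*Proof.* Let $\epsilon=d^{-(q-1)/2}$ and $\beta=\kappa_q/\sqrt{q!}$. Decompose $\beta\Phi_q=\beta_0\Phi_0+v$ with $v\perp\Phi_0$. Then
$$\Lambda=\|v\|^2=\beta\langle v,\Phi_q\rangle,$$
and $\Lambda>0$ by Lemma C.1. We regard $v$ and the $\Phi_k$ as elements of the target space of $A$ whose last $d$ coordinates vanish.

*Step 1: the image of $f$.* By (1), $\Gamma_s=0$ for $0<s<q$, and $\Gamma_q=\kappa_qp_q/q!$. By Lemma B.2, $\|\Pi p_q\|_F=(1+o(1))\sqrt{q!\,d}$. Lemma 2.1 therefore gives, for every $u\in L^2(\rho)$,
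$$\mathbb E\tilde u_k(w)=0\quad(0<k<q),\qquad\mathbb E\tilde u_q(w)=(\beta+o(1))\sqrt d\,\langle f,u\rangle_2 .\tag{13}$$
It also gives $\operatorname{Var}\tilde f(w)+\mathbb E|\nabla\tilde f(w)|^2\le C$. By Lemma C.2, it follows that $\|\epsilon^{-1}Af-\beta\Phi_q\|\to0$. The same lemma with $k=0$ gives $\|A1-\Phi_0\|\to0$. Hence $g=f-\epsilon\beta_0$ satisfies
$$\|g-f\|_2\to0,\qquad\|\epsilon^{-1}Ag-v\|\to0 .\tag{14}$$

*Step 2: testing against $v$.* Let $[u]=\|u\|_2+\epsilon^{-1}\|Au\|$. We claim that
$$\big|\epsilon^{-1}\langle v,Au\rangle-\Lambda\langle f,u\rangle_2\big|\le o(1)[u]\qquad\text{for all }u\in L^2(\rho).\tag{15}$$

The part of $u$ of degree above $2q$ has image of norm at most $Cd^{-q/2}\|u\|_2$, by Lemma C.3. The same bound holds for $Au_k$ when $q<k\le2q$, by (9) and Lemma B.1, because then $k-\lfloor k/q\rfloor\ge q$. Since $\epsilon^{-1}d^{-q/2}=d^{-1/2}$, these degrees contribute $o(1)\|u\|_2$ to $\epsilon^{-1}\langle v,Au\rangle$.

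For $k\le q$, the function $v$ depends only on $b$, so Lemma C.2 gives
$$\big|d^{k/2}\langle v,Au_k\rangle-\langle v,\Phi_k\rangle\,\mathbb E\tilde u_k(w)\big|\le o(1)\|\tilde u_k\|_{\mathcal W}+\eta\|u\|_2 .$$

If $k<q$, the main term vanishes, by $v\perp\Phi_0$ or by (13). Theorem 3.3 with $L=q$ gives $\epsilon^{-1}d^{-k/2}\|\tilde u_k\|_{\mathcal W}\le C[u]$. These degrees therefore contribute $o(1)[u]$.

If $k=q$, then $\|\tilde u_q\|_{\mathcal W}\le C\sqrt d\,\|u\|_2$. By (13), the contribution is $\beta\langle v,\Phi_q\rangle\langle f,u\rangle_2+o(1)\|u\|_2$. This proves (15).

*Step 3: the dynamics.* Let $S=\epsilon^{-2}T$. By (14) and (15), every $u$ satisfies
$$|\langle(S-\Lambda)g,u\rangle_2|\le o(1)[u]\le o(1)\|(S+I)^{1/2}u\|_2 .$$
Hence $\|(S+I)^{-1/2}(S-\Lambda)g\|_2\to0$. Since $\Lambda>0$, all $s,\tau\ge0$ satisfy
$$|e^{-\tau s}-e^{-\tau\Lambda}|\le C\min\{1,|s-\Lambda|\}\le C\frac{|s-\Lambda|}{\sqrt{s+1}} .$$
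By the spectral theorem, $\sup_{\tau\ge0}\|\exp(-S\tau)g-e^{-\Lambda\tau}g\|_2\to0$. Replace $g$ by $f$ using (14), and set $\tau=\epsilon^2t$. ∎

## F Proof of Theorem 3.8

The argument has three steps:

- Bound the smallest eigenvalue of the Gram matrix $H^\infty_{ij}=K^\infty(x_i,x_j)$.
- Replace the network by kernel gradient flow on the sample.
- Analyze that flow in the reproducing kernel Hilbert space $\mathcal H$ of $K^\infty$.

### F.1 The Gram Matrix

For rotation-invariant kernels, the high degrees add a multiple of the identity to the Gram matrix (Ghorbani et al., 2021). We need a lower bound of this kind without rotation invariance.

**Lemma F.1.** *If $n\le d^L$, then $\lambda_{\min}(H^\infty)\ge c$ with probability tending to one.*

*Proof.* Let $N=4L+2$, and define the following functions of $(w,b)$:
$$s_x=\sigma(w\cdot x+b),\qquad v_x=\mathbf 1_{\mathcal G}\,\bar\sigma^{(N)}(b)\sqrt{B_N}\,Q_N(\hat w\cdot x).$$
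Let $M_{ij}=\langle s_{x_i},v_{x_j}\rangle$ and $M'_{ij}=\langle v_{x_i},v_{x_j}\rangle$.

For $i\ne j$, write each squared entry as an expectation over two independent copies of $(w,b)$, and integrate over $x_i$ and $x_j$ first. The function $\bar\sigma^{(N)}$ is bounded, so (5) and (7) give
$$\mathbb EM_{ij}^2\le C\,\mathbb E\big[\Omega\Omega'|Q_N(\hat w\cdot\hat w')|\big]\le Cd^{-N/2},\qquad\mathbb E(M'_{ij})^2\le C\,\mathbb EQ_N(\hat w\cdot\hat w')^2\le Cd^{-N}.$$
Since $n^2d^{-N/2}\le1/d$, the off-diagonal parts of $M$ and $M'$ tend to zero in Frobenius norm, in probability.

With probability tending to one, all coordinates of all the $x_i$ are at most $d^{-1/4}$ in absolute value. Along any sequence of unit vectors $x$ with this property, $w\cdot x$ converges in law to $N(0,1)$ by Lindeberg's theorem, and each of its moments stays bounded. On $\mathcal G$ we have $\sqrt d\,\hat w\cdot x=(1+o(1))\,w\cdot x$. The convergence to Hermite polynomials used in Lemma C.2 now gives, uniformly in $i$,
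$$M_{ii}\to\|\bar\sigma^{(N)}\|^2/\sqrt{N!},\qquad M'_{ii}\to\|\bar\sigma^{(N)}\|^2 .$$
These limits are positive by Lemma C.1. Thus, with probability tending to one, every unit vector $\alpha\in\mathbb R^n$ satisfies
$$c\le\alpha^\top M\alpha\le\Big\|\sum_i\alpha_is_{x_i}\Big\|\,(\alpha^\top M'\alpha)^{1/2}\le C(\alpha^\top H^\infty\alpha)^{1/2}.\qquad∎$$

### F.2 Reduction to Kernel Gradient Flow

Let $T_ng=\frac1n\sum_iK^\infty(\cdot,x_i)g(x_i)$. Let $f^\infty_s$ solve $\partial_sf_s^\infty=-T_n(f_s^\infty-f^*)$ with $f_0^\infty=0$. Put $Y^2=\frac1n\sum_iy_i^2$, so that $\mathbb EY^2=1$. Note that $K_{\max}=\sup_xK^\infty(x,x)\le C$.

Let $K_s$ be the tangent kernel of the network at time $s$. We use Theorem B.26 of Bowman & Montúfar (2022a). It states that, for fixed data and under the doubling trick, if $m\ge CY^2t^2$ and $m\ge C\log(1/\delta)+\tilde O(d)$, then with probability at least $1-\delta$,
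$$\varepsilon_K:=\sup_{s\le t}\sup_{x,x'}|K_s(x,x')-K^\infty(x,x')|=\tilde O\big(\sqrt{d/m}\,(1+tY)\big).$$
Here $\tilde O$ hides logarithms of $d$, $m$ and $1/\delta$. We take $\delta=1/d$. The hypotheses then hold with probability tending to one.

The root mean square of the training residual never exceeds $Y$. The damped deviations identity of the same paper (Lemma 2.1 there) says that, on the training set,
$$f_s-f_s^\infty=\int_0^s\exp\big(-H^\infty(s-s')/n\big)\,\frac{H^\infty-H_{s'}}{n}\,r_{s'}\,ds',$$
where $H_{s'}$ is the Gram matrix of $K_{s'}$. So the root mean square of $f_s-f_s^\infty$ on the sample is at most $s\varepsilon_KY$. Subtracting the two evolution equations at an arbitrary input $x$ gives
$$|\partial_s(f_s-f_s^\infty)(x)|\le\varepsilon_KY+K_{\max}\,s\,\varepsilon_KY .$$
Since $t^3\sqrt{d/m}\le d^{-1/2}$, we conclude that
$$\|f_t-f_t^\infty\|_\infty\le(1+Y)^2\,\tilde O\big(t^3\sqrt{d/m}\big)\to0\quad\text{in probability}.$$
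It remains to prove both parts of the theorem with $f_t^\infty$ in place of $f_t$.

### F.3 Main Theorem

*Proof of (a).* We use the standard comparison between sample and population flows; see, for example, Lin & Rosasco (2017). Let
$$u_s=f_s^\infty-(I-\exp(-Ts))f^*\in\mathcal H,\qquad\xi_s=(T_n-T)\exp(-Ts)f^* .$$
Then $\partial_su_s=-T_nu_s+\xi_s$, and so $u_t=\int_0^t\exp(-T_n(t-s))\xi_s\,ds$.

The function $\exp(-Ts)f^*$ is deterministic and has $L^2$ norm at most one. Thus $\xi_s$ is an average of $n$ independent centered elements of $\mathcal H$, and $\mathbb E\|\xi_s\|_{\mathcal H}^2\le K_{\max}/n$. The operator $T_n$ is positive on $\mathcal H$, so (10) gives
$$\mathbb E\|u_t\|_{\mathcal H}\le Ct/\sqrt n,\qquad\mathbb E\|T_n^{1/2}u_t\|_{\mathcal H}\le C\sqrt{t/n}.$$

Lemma 3.6 of Rudi et al. (2013), after rescaling, states that if $9K_{\max}n^{-1}\log(n/\delta)\le\lambda\le\|T\|_{op}$, then $T+\lambda I\preceq2(T_n+\lambda I)$ on $\mathcal H$ with probability at least $1-\delta$. Take $\delta=1/n$ and $\lambda=18K_{\max}n^{-1}\log n$. This is admissible because $n\to\infty$ and $\|T\|_{op}\ge1$. On that event,
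$$\|u_t\|_2^2=\langle u_t,Tu_t\rangle_{\mathcal H}\le2\|T_n^{1/2}u_t\|_{\mathcal H}^2+2\lambda\|u_t\|_{\mathcal H}^2=O_{\mathbb P}\Big(\frac tn+\frac{t^2\log n}{n^2}\Big).$$
For $n\ge t\log d$ and $t\le d^L$, the right side is $O_{\mathbb P}(1/\log d)$. ∎

*Proof of (b).* We have $f_t^\infty=\sum_i\alpha_iK^\infty(\cdot,x_i)$, where $\alpha=\frac1n\int_0^t\exp(-H^\infty s/n)y\,ds$. Every $\lambda>0$ satisfies $(1-e^{-\lambda t/n})^2/\lambda\le\min\{t/n,1/\lambda\}$. Therefore
$$\|f_t^\infty\|_{\mathcal H}^2=\alpha^\top H^\infty\alpha\le Y^2\min\Big\{t,\ \frac n{\lambda_{\min}(H^\infty)}\Big\}.$$
If $n\ge t$, we use the first entry of the minimum. Otherwise $n\le d^L$, and Lemma F.1 applies. In both cases $\|f_t^\infty\|_{\mathcal H}^2=O_{\mathbb P}(\min\{t,n\})$. Hence
$$|\langle f_t^\infty,f^*\rangle_2|=|\langle f_t^\infty,Tf^*\rangle_{\mathcal H}|\le\|f_t^\infty\|_{\mathcal H}\,\langle f^*,Tf^*\rangle_2^{1/2}\to0$$
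in probability. The last assertion follows from $\|r_t\|_2\ge|\langle r_t,f^*\rangle_2|=|1-\langle f_t,f^*\rangle_2|$. ∎
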